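# Accelerated Stationarity in Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz Hessian lets nonconvex optimization find stationary points faster than gradient descent. We prove that it also accelerates non-log-concave sampling, where stationarity means relative Fisher information at most $\varepsilon^2$. For a potential on $\mathbb R^d$ with $L$-Lipschitz gradient and initial relative entropy $K_0$, existing guarantees take at least order $LK_0/\varepsilon^2$ steps. When the Hessian is $M$-Lipschitz, we replace $L$ by $\sqrt{L\lambda}$ using function values and gradients, and by $\lambda$ using Hessians, where $\lambda=\tilde O(\sqrt{M\varepsilon}+(Md)^{2/3})$. No convexity or functional inequality is assumed. Lower bounds show that both terms of the second-order rate are necessary, up to powers of $d$ and logarithms. For fixed $d\ge3$ and $K_0\ge1$, the high-accuracy query complexity is $\tilde\Theta(M^{2/3}/\varepsilon^2)$.

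## 1 Introduction

Sampling from $\pi\propto e^{-V}$ with nonconvex $V$ is intractable in total variation in the worst case. Balasubramanian et al. (2022) proposed a tractable goal. A law $\mu$ is *$\varepsilon$-stationary* if its relative Fisher information satisfies

$$\mathcal F(\mu\|\pi)=\mathbb E_\mu\Big\|\nabla\log\frac\mu\pi\Big\|^2\le\varepsilon^2 .$$

This is the counterpart of $\|\nabla V(x)\|\le\varepsilon$. The initial divergence $K_0$ takes the place of the initial gap $\Delta=V(x_0)-\inf V$.

The sampling theory has reached the level of gradient descent. Chewi and Wibisono (2026) attain $\varepsilon$-stationarity with $O(LK_0/\varepsilon^2)$ calls to a well-conditioned log-concave sampler, and later work lowers the cost $S$ of one call. Optimization goes further: under a Lipschitz Hessian, accelerated methods and the cubic Newton method both improve on $L\Delta/\varepsilon^2$. We ask whether the factor $LK_0/\varepsilon^2$ can be improved in sampling, and show that it can.

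| Setting | Optimization | Sampling |
|---|---|---|
| Lipschitz gradient | $L\Delta\varepsilon^{-2}$ | $S\,LK_0\varepsilon^{-2}$ (known) |
| Lipschitz Hessian, first-order queries | $L^{1/2}M^{1/4}\Delta\varepsilon^{-7/4}$ | $L^{1/2}K_0\big(M^{1/4}\varepsilon^{-7/4}+(Md)^{1/3}\varepsilon^{-2}\big)$ |
| Lipschitz Hessian, second-order queries | $M^{1/2}\Delta\varepsilon^{-3/2}$ | $K_0\big(M^{1/2}\varepsilon^{-3/2}+(Md)^{2/3}\varepsilon^{-2}\big)$ |
| Lower bounds, queries of any order | $M^{1/2}\Delta\varepsilon^{-3/2}$ | $K_0M^{1/2}\varepsilon^{-3/2}$ and $\min\{K_0,d\}M^{2/3}\varepsilon^{-2}$ |

*Table 1. Query complexities, up to logarithms. The last three sampling entries are proved here. Theorems 4.4 and 5.1 give the parameter ranges.*

**Why not optimize and then add noise?** At the coarse accuracy $\varepsilon^2\asymp Ld$, a Gaussian around a stationary point is already stationary (Chewi et al., 2023b). No such reduction preserves the optimization rates at high accuracy, where we prove a lower bound of order $\varepsilon^{-2}$. A sampler must spread mass over flat regions and let it drain through saddles. To be fast, it must do so with steps much longer than $1/L$, and at that length the proximal subproblem need not be log-concave.

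### 1.1 Related work

**Stationarity in sampling.** Balasubramanian et al. (2022) prove an $O(L^2dK_0/\varepsilon^4)$ bound for averaged Langevin Monte Carlo. With a Lipschitz Hessian and a growth condition they obtain $O(d^2/\varepsilon^3)$ for $K_0=O(d)$. Their open questions include strengthening that result and finding an analog of second-order stationarity.

Chewi and Wibisono (2026) use the proximal sampler of Lee et al. (2021) with step size of order $1/L$. Chen et al. (2026a) combine this reduction with a faster inner sampler. OpenAI (2026) and Guo et al. (2026) obtain subpolynomial dimension dependence for log-concave sampling and beyond. To our knowledge, no earlier guarantee improves the factor $LK_0/\varepsilon^2$ at high accuracy. With only a Lipschitz gradient, $(L/\varepsilon^2)^{1-o(1)}$ queries are necessary (Chewi et al., 2023b).

**Acceleration in nonconvex optimization.** The rate $\varepsilon^{-3/2}$ is due to Nesterov and Polyak (2006), and Carmon et al. (2020) prove it optimal. The rate $\varepsilon^{-7/4}$ is due to Agarwal et al. (2017) and Carmon et al. (2017, 2018). We borrow cubic regularization and the alternation between negative-curvature steps and convex proximal steps from these works.

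**Fisher information under posterior steps.** Wibisono (2025), for the heat flow, and Chen et al. (2026b), for Langevin noising, show that reversing a noising process controls Fisher information through properties of the noise alone. Lemma 2.2 is a one-step statement of this kind. For Gaussian noise it is a form of the reverse log-Sobolev inequality (Bakry et al., 2014). Chewi et al. (2023b) and Chewi and Wibisono (2026) use Gaussian smoothing to turn $\chi^2$ or Rényi accuracy into Fisher accuracy. Lemma 2.3 needs only total variation.

### 1.2 Contributions and paper organization

**An accelerated sampler.** We construct a chain that either descends or takes a long Gibbs step. It is stationary on average after $O(1+\lambda K_0/\varepsilon^2)$ steps (Theorem 3.3). Each step costs $\tilde O(\sqrt{L/\lambda})$ first-order queries or $\tilde O(1)$ second-order queries (Theorem 4.4). With high probability the output also satisfies $\nabla^2V\succeq-\lambda I$.

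**Limits of acceleration.** The second-order bound has the optimal dependence on $M$ and $\varepsilon$ (Theorem 5.1). At high accuracy, a Lipschitz Hessian improves the curvature parameter but leaves the exponent of $\varepsilon$ equal to two.

**Organization.** Section 2 gives the model and two general lemmas. Sections 3 and 4 treat the ideal and implemented samplers, and Section 5 gives the lower bounds. Appendices A–D contain the proofs in the same order.

## 2 Setting: smooth targets and two properties of Fisher information

**Assumption 2.1 (Smoothness and initialization).** The potential $V\in C^2(\mathbb R^d)$ satisfies $\int e^{-V}<\infty$ and

$$\|\nabla^2V(x)\|_{\rm op}\le L,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|_{\rm op}\le M\|x-y\|,$$

where $L,M>0$. The initial law $\mu_0$ has a finite second moment and $\mathrm{KL}(\mu_0\|\pi)\le K_0$.

**Oracles.** As in Chewi et al. (2023b), the parameters are known and samples from $\mu_0$ are free. A *first-order query* returns $V(x)$, up to a fixed additive constant, and $\nabla V(x)$. A *second-order query* also returns $\nabla^2V(x)$. Arithmetic is exact.

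For weakly differentiable densities, $\mathcal F(\mu\|\pi)$ means $\int\|\nabla\mu+\mu\nabla V\|^2/\mu$. For other laws it is infinite.

### 2.1 Dissipation and stability

Let $\Psi$ be even, convex and $C^1$, and let $\lambda>0$. Define

$$\phi(u)\propto e^{-\frac\lambda2\|u\|^2-\Psi(u)},\qquad U_y(z)=V(z)+\tfrac\lambda2\|z-y\|^2+\Psi(z-y),\qquad \pi_y\propto e^{-U_y}.$$

Thus $\pi_y$ is the posterior under the prior $\pi$ after observing $y$ through additive noise $\phi$.

**Lemma 2.2 (Dissipation in a posterior step).** *Let $Y\sim\nu$ with $\mathrm{KL}(\nu\|\pi*\phi)<\infty$. Draw $X'\sim\pi_Y$ and call its law $\rho'$. If $X'-Y$ and $\nabla\Psi(X'-Y)$ are integrable, then*

$$\mathcal F(\rho'\|\pi)\le4\lambda\big[\mathrm{KL}(\nu\|\pi*\phi)-\mathrm{KL}(\rho'\|\pi)\big]+2\,\mathbb E\|\nabla\Psi(X'-Y)\|^2 .$$

The curvature of $V$ does not appear, so we may take $\lambda\ll L$. The next lemma lets us measure every implementation error in total variation.

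**Lemma 2.3 (Stability after smoothing).** *Suppose $\mathrm{TV}(\hat\mu,\mu)\le\eta$ and $\|\nabla V\|\le\Gamma$ holds $\hat\mu$-almost surely. Write $F=\mathcal F(\mu\|\pi)$. For every $\sigma>0$,*

$$\mathcal F\big(\hat\mu*\mathcal N(0,\sigma^2I)\,\|\,\pi\big)\le\big(\sqrt F+L\sigma\sqrt d\big)^2+7b^2\eta^{1/3},$$

*where $b=\Gamma+\sqrt{F+2Ld}+2\sqrt d\,(L\sigma+1/\sigma)$.*

## 3 Averaged stationarity of the ideal chain

We fix three universal constants in this order: $c_0\le1/100$ small, $C_1$ large, and $C_0$ large. Put

$$\Lambda=\log\big(3+d+K_0+L/\varepsilon^2+L^3/M^2\big),\qquad \delta=e^{-C_1\Lambda},$$

and choose $\lambda$ with

$$\max\big\{\sqrt{M\varepsilon},\ C_0(M^2d\Lambda)^{1/3}\big\}\le\lambda\le L. \tag{3.1}$$

Define a radius, an energy scale and a cubic penalty by

$$r=c_0\lambda/M,\qquad G=\lambda r^2,\qquad \Psi(u)=\tfrac43M(\|u\|-10r)_+^3 .$$

Call $x$ **regular** if

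$$\nabla^2V(x)\succeq-\tfrac\lambda2I\qquad\text{and}\qquad\big\|(\nabla^2V(x)+\lambda I)^{-1}\nabla V(x)\big\|\le2r .$$

The chain has two moves from a point $x$.

- **Descent move.** Given $z$ with $\|z-x\|\le r$ and $V(z)\le V(x)-G/20$, draw the next state from $\mathcal N(z,I/L)$.
- **Gibbs move, allowed only at regular points.** Draw $y$ from $\mathcal N(x,I/\lambda)$ conditioned on $\|y-x\|\le r$. Draw the next state from $\pi_y$.

An *ideal chain* starts from $\mu_0$ and makes one of these moves at every step. Any randomized rule may choose the move and the point $z$. The draws within each move use fresh randomness.

**Lemma 3.1 (Geometry at a regular point).** *Let $x$ be regular and $\|y-x\|\le r$.*

1. *The function $U_y$ is $\lambda/4$-strongly convex on $\mathbb R^d$, and its minimizer $z_*$ lies in $B(x,5r)$.*
2. *On $B(x,9r)$ we have $\Psi(\cdot-y)=0$ and $\|\nabla V\|\le13Lr$.*
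3. *For $Z\sim\pi_y$, we have $\mathbb P(\|Z-x\|>9r)\le e^{-G/2}$ and $\mathbb E\|\nabla\Psi(Z-y)\|^2\le\lambda e^{-G/2}$.*

The cubic penalty therefore keeps the posterior out of distant wells of $V$, while vanishing on almost all of its mass.

**Proposition 3.2 (One-step dissipation).** *Let $\rho$ have finite second moment and finite $\mathrm{KL}(\rho\|\pi)$. Let $\rho'$ be the law after one move. If the move is almost surely a descent move, then*

$$\mathrm{KL}(\rho'\|\pi)\le\mathrm{KL}(\rho\|\pi)-G/40 .$$

*If it is almost surely a Gibbs move, then*

$$\mathrm{KL}(\rho'\|\pi)\le\mathrm{KL}(\rho\|\pi)-\frac{\mathcal F(\rho'\|\pi)}{4\lambda}+2e^{-G/8}.$$

Set $N=1+\lceil400\lambda K_0/(c_0\varepsilon)^2\rceil$. A *trial* runs the chain for a number of steps chosen uniformly from $\{1,\dots,N\}$. It *succeeds* if the last move is a Gibbs move, and it then returns the last state.

**Theorem 3.3 (Averaged stationarity).** *Under Assumption 2.1 and (3.1), a trial of any ideal chain succeeds with probability at least $1/2$. Its output law $\bar\mu$, conditioned on success, satisfies $\mathcal F(\bar\mu\|\pi)\le\varepsilon^2/16$.*

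**Remark 3.4 (Discontinuous decisions).** Choosing between the moves may cut the density along a sharp boundary and create infinite Fisher information. The Gibbs move smooths the cut. The analysis pays only the entropy of the binary decision, and the gain from descent moves covers this cost.

## 4 Query complexity of the implemented sampler

We give two implementations. The first is self-contained. The second allows a smaller $\lambda$ by calling a log-concave sampler.

**Assumption 4.1 (Inner sampler, second implementation only).** There is an algorithm that samples from $e^{-f}$ to total variation $\delta$, using at most $S\ge1$ first-order queries in expectation, whenever $f\in C^2(\mathbb R^d)$, $I\preceq\nabla^2f\preceq2I$ and $\nabla f(0)=0$.

For example, $S=\tilde O(\sqrt d)$ is available (Fan et al., 2023; Altschuler and Chewi, 2024).

### 4.1 The two subroutines

**Lemma 4.2 (Descent test).** *There is a randomized test that either returns a valid point $z$ for a descent move from $x$ or returns nothing. If $x$ is not regular, it returns a point with probability at least $1-\delta$. It uses $O(\min\{\sqrt{L/\lambda}\,\Lambda,d\})$ first-order queries, or $O(1)$ second-order queries.*

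**Lemma 4.3 (Sampling the posterior).** *Let $x$ be regular and $\|y-x\|\le r$. One can sample $\pi_y$ to total variation $C\delta$, with $C$ independent of $C_0$ and $C_1$, at either of the following expected costs.*

- *(a) If $\lambda\ge C_0(Md)^{2/3}\Lambda$: $O(\min\{\sqrt{L/\lambda},d\}\Lambda^2)$ first-order queries, or $O(\Lambda)$ second-order queries.*
- *(b) Under Assumption 4.1: $O(S\sqrt{L/\lambda}\,\Lambda)$ first-order queries and Hessian–vector products, or $O(S+\Lambda)$ second-order queries.*

### 4.2 The sampler and the acceleration theorem

1. Draw $x\sim\mu_0$, and draw $k$ uniformly from $\{1,\dots,N\}$.
2. Repeat $k$ times: run the descent test at $x$. If it returns a point, update $x$ by a descent move. Otherwise update $x$ by a Gibbs move, implemented with Lemma 4.3.
3. If the last move was a Gibbs move and $\|\nabla V(x)\|\le13Lr$, output a draw from $\mathcal N(x,\sigma^2I)$, where $\sigma=e^{-3\Lambda}/\sqrt L$. Otherwise return to step 1.

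**Theorem 4.4 (Accelerated stationarity).** *Suppose Assumption 2.1 and (3.1) hold. In both cases below, the output $X\sim\mu$ satisfies*

$$\mathcal F(\mu\|\pi)\le\varepsilon^2,\qquad \mathbb P\big(\nabla^2V(X)\succeq-\lambda I\big)\ge1-e^{-5\Lambda}.$$

*With $N=O(1+\lambda K_0/\varepsilon^2)$, the expected costs are as follows.*

- *(a) If $\lambda\ge C_0(Md)^{2/3}\Lambda$: $O(N\min\{\sqrt{L/\lambda},d\}\Lambda^2)$ first-order queries, or $O(N\Lambda)$ second-order queries.*
- *(b) Under Assumption 4.1: $O(NS\sqrt{L/\lambda}\,\Lambda)$ first-order queries and Hessian–vector products, or $O(N(S+\Lambda))$ second-order queries.*

Taking the smallest $\lambda$ allowed in (a) gives the rates in Table 1, provided $\varepsilon^2/K_0\le\lambda\le L$.

**Remark 4.5 (Size of the gain).** Let $V=\beta f$, where $f$ has 1-Lipschitz gradient and Hessian. Here $\beta$ can be an inverse temperature or a sample size, and $L=M=\beta$. Take $\varepsilon\le\beta^{1/3}$ and $K_0\ge1$, and ignore logarithms.

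For $\beta\gg d^2$, part (a) is below $LK_0/\varepsilon^2$ by a factor $(\beta/d^2)^{1/6}$ with gradients and $(\beta/d^2)^{1/3}$ with Hessians. It thus improves the earlier reduction even if that reduction is granted an inner sampler of unit cost.

For $\beta\gg d$, part (b) gains factors $(\beta/d)^{1/6}$ and $(\beta/d)^{1/3}$ over that reduction run with the same inner sampler.

## 5 Lower bounds

**Theorem 5.1 (Limits of acceleration).** *There are universal constants $c,C>0$ with the following property. Suppose an algorithm outputs a sample from an $\varepsilon$-stationary law on every smooth instance of Assumption 2.1, using at most $Q$ queries in expectation. A query may return all derivatives of $V$ at a point.*

- *(a) Let $d\ge3$, $K_0\ge1$ and $J=\min\{K_0,d\}M^{2/3}/\varepsilon^2$. If $J\ge C$ and $L\ge CM^{2/3}\log^{1/3}J$, then $Q\ge cJ/\log^{2/3}J$.*
- *(b) Let $T=K_0M^{1/2}\varepsilon^{-3/2}$. If $T\ge C$, $L\ge C\sqrt{M\varepsilon}$ and $CT^2\log T\le d\le c\,\varepsilon^{3/2}M^{-1/2}$, then $Q\ge cT$.*

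Part (a) uses the hidden-bump construction of Chewi et al. (2023b), with smooth bumps, a sharper Poincaré estimate and a product over blocks. Part (b) applies their reduction from optimization to the instances of Carmon et al. (2020).

Theorems 4.4(a) and 5.1(a) together give the following.

**Corollary 5.2 (Fixed dimension).** *Fix $d\ge3$ and $K_0\ge1$. If $\varepsilon\le cM^{1/3}$ and $L\ge C_0(Md)^{2/3}\Lambda$, the first-order query complexity is $M^{2/3}/\varepsilon^2$, up to constants and powers of $\Lambda$.*

## 6 Conclusion

A Lipschitz Hessian accelerates non-log-concave sampling. At coarse accuracy our rates agree with those of accelerated and cubic-regularized optimization. At high accuracy the exponent of $\varepsilon$ must return to two, but the gain in the curvature parameter persists.

Two gaps remain. At high accuracy, our bounds do not determine the power of $d$, or the dependence on $K_0$ when $K_0\gg d$. We also do not prove that the factor $\sqrt{L/\lambda}$ is necessary for first-order methods in high dimension.

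## Standing conventions for the appendices

*Notation.* The constants $c,C$ are universal. The vector $\xi$ is a standard Gaussian independent of all other variables, and $h$ denotes differential entropy.

*Parameters.* Condition (3.1) gives

$$Mr=c_0\lambda,\qquad G\ge c_0^2C_0^3d\Lambda,\qquad G\ge c_0^2\varepsilon^2/\lambda,\qquad G\le Lr^2\le e^\Lambda-1,\qquad L/\lambda\le e^\Lambda .$$

Since $C_0$ is chosen last, $G$ exceeds any required constant multiple of $d\Lambda$. In particular, $e^{-G/8}\le\delta$.

*Standard facts.*

- **(F1)** $\mathcal F(\cdot\|\pi)$ is convex. Also $\mathbb E_\mu\|\nabla V\|^2\le\mathcal F(\mu\|\pi)+2Ld$ (Chewi et al., 2022, Lemma 16).
- **(F2)** If $\gamma$ is $\alpha$-strongly log-concave on a convex set and $f$ is $\ell$-Lipschitz there, then $\mathbb E_\gamma e^{t(f-\mathbb E_\gamma f)}\le e^{t^2\ell^2/(2\alpha)}$ (Bakry et al., 2014). Applying the variational formula for entropy to linear functions gives $\|\mathbb E_\nu u-\mathbb E_\gamma u\|^2\le\frac2\alpha\mathrm{KL}(\nu\|\gamma)$.
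- **(F3)** If $U$ is $\alpha$-strongly convex with minimizer $z_*$ and $Z\sim e^{-U}$, then $\mathbb E\,e^{\alpha\|Z-z_*\|^2/4}\le2^{d/2}$. Indeed, along each ray from $z_*$ the density is $e^{-\alpha t^2/2}$ times a nonincreasing function. Hence $\|Z-z_*\|$ is stochastically dominated by $\|\xi\|/\sqrt\alpha$.

## A Proofs for Section 2

**Proof of Lemma 2.2.** Let $\Pi(dz,dy)=\pi(dz)\phi(y-z)\,dy$. Apply the chain rule to the divergence of the law of $(X',Y)$ from $\Pi$, in both orders. This gives

$$\mathrm{KL}(\nu\|\pi*\phi)=\mathrm{KL}(\rho'\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y-X'\mid X')\,\|\,\phi\big). \tag{A.1}$$

Each posterior satisfies

$$\nabla\pi_y(z)+\pi_y(z)\nabla V(z)=-\pi_y(z)\big[\lambda(z-y)+\nabla\Psi(z-y)\big].$$

Integrate over $y\sim\nu$, which the integrability hypothesis permits in the weak sense. We obtain

$$\nabla\log\frac{\rho'}{\pi}(X')=\lambda\,\mathbb E[Y-X'\mid X']-\mathbb E[\nabla\Psi(X'-Y)\mid X'].$$

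The law $\phi$ is centered and $\lambda$-strongly log-concave. By (F2), the mean square of the first term is at most $2\lambda$ times the last term of (A.1). Jensen's inequality bounds the mean square of the second term by $\mathbb E\|\nabla\Psi(X'-Y)\|^2$. Now use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

**Proof of Lemma 2.3.** We may assume $F<\infty$ and $\eta>0$. Couple $\hat Z\sim\hat\mu$ and $Z\sim\mu$ so that $\mathbb P(\hat Z\ne Z)\le\eta$. Set

$$X=\hat Z+\sigma\xi,\quad X^*=Z+\sigma\xi,\quad \Xi=\nabla V(X)-\xi/\sigma,\quad \Xi^*=\nabla V(X^*)-\xi/\sigma .$$

By Tweedie's formula, the scores of the two smoothed laws relative to $\pi$ are $u(X)=\mathbb E[\Xi\mid X]$ and $u^*(X^*)=\mathbb E[\Xi^*\mid X^*]$. By (F1) and $\|\xi\|_{L^4}\le2\sqrt d$, both $\|\Xi\|_{L^4}$ and $\|\Xi^*\|_{L^2}$ are at most $b$.

Differentiating the other factor of the convolution gives

$$u^*(X^*)=\mathbb E\Big[\nabla\log\frac\mu\pi(Z)+\nabla V(X^*)-\nabla V(Z)\ \Big|\ X^*\Big].$$

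Hence $a:=\|u^*(X^*)\|_{L^2}\le\min\{b,\sqrt F+L\sigma\sqrt d\}$.

Let $\bar u=u\,\mathbf 1\{\|u\|\le t\}$ and $\alpha=\|\bar u(X)\|_{L^2}$. The pairs $(X,\Xi)$ and $(X^*,\Xi^*)$ agree outside an event of probability at most $\eta$. Therefore

$$\alpha^2=\mathbb E\langle\bar u(X),\Xi\rangle\le\mathbb E\langle\bar u(X^*),u^*(X^*)\rangle+2tb\sqrt\eta\le(\alpha+t\sqrt\eta)\,a+2tb\sqrt\eta .$$

It follows that $\alpha^2\le a^2+6tb\sqrt\eta$. The fourth moment bound gives $\mathbb E\|u(X)\|^2\le\alpha^2+b^4/t^2$. Take $t=b\eta^{-1/6}$. ∎

## B Proofs for Section 3: the ideal chain

**Proof of Lemma 3.1.** Write $g=\nabla V(x)$ and $A_x=\nabla^2V(x)+\lambda I$, so that $\frac\lambda2I\preceq A_x\preceq2LI$.

*Convexity.* At $\|u\|=t\ge10r$, the eigenvalues of $\nabla^2\Psi(u)$ are $8M(t-10r)$ and $4M(t-10r)^2/t$. Both are nonnegative, and both are at least $Mt$ when $t\ge20r$. Consequently

$$\nabla^2U_y(z)\succeq A_x-M(\|z-y\|+r)I+\nabla^2\Psi(z-y)\succeq(\tfrac\lambda2-21Mr)I\succeq\tfrac\lambda4I .$$

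*Minimizer.* Let $m=x-A_x^{-1}(g+\lambda(x-y))$. Then $\|m-x\|\le4r$, and

$$\|\nabla U_y(m)\|=\|\nabla V(m)-g-\nabla^2V(x)(m-x)\|\le8Mr^2 .$$

Strong convexity gives $\|z_*-m\|\le32c_0r\le r$. This proves item 1. Item 2 follows from $\|y-x\|\le r$ and $\|g\|\le2r\|A_x\|_{\rm op}\le4Lr$.

*Tails.* Let $t=\lambda\|Z-z_*\|^2/16$. By (F3), $\mathbb Ee^t\le2^{d/2}$. If $t\le G$, then $Z\in B(x,9r)$. So the first bound in item 3 follows from $\mathbb P(t>G)\le2^{d/2}e^{-G}$.

Since $\|z_*-y\|\le6r$, we also have $\|\nabla\Psi(Z-y)\|\le4M\|Z-z_*\|^2\mathbf 1\{t>G\}$. For $t\ge G\ge2$ we have $t^2\le G^2e^{t-G}$. Thus

$$\mathbb E\|\nabla\Psi(Z-y)\|^2\le4096\,c_0^2\lambda G\,2^{d/2}e^{-G}\le\lambda e^{-G/2}.\qquad∎$$

**Proof of Proposition 3.2.** *Descent move.* Write $X\sim\rho$ and $X'=Z+\xi/\sqrt L$, where $Z$ is the descent point. The moment and divergence hypotheses make the quantities below finite. Smoothness gives

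$$\mathbb EV(X')\le\mathbb EV(X)-G/20+d/2 .$$

Conditioning reduces entropy, and Gaussians maximize it for a given second moment. Hence

$$h(X'\mid X)\ge\frac d2\log\frac{2\pi e}L,\qquad h(X\mid X')\le h(X-X')\le\frac d2\log\Big(2\pi e\Big(\frac{r^2}d+\frac1L\Big)\Big).$$

The chain rule now yields $h(X')\ge h(X)-\frac d2\log(1+Lr^2/d)\ge h(X)-d\Lambda/2$. The divergence from $\pi$ equals $\mathbb EV-h$ plus a constant. It therefore decreases by at least $G/20-d\Lambda\ge G/40$.

*Gibbs move.* The increment $Y-X$ has the law $\phi$ conditioned on $B(0,r)$. Since $\Psi\ge0$ vanishes on that ball,

$$\phi(B(0,r))\ge\mathbb P(\|\xi\|^2\le G)\ge1-2^{d/2}e^{-G/4}.$$

By data processing, the law $\nu$ of $Y$ satisfies

$$\mathrm{KL}(\nu\|\pi*\phi)\le\mathrm{KL}(\rho\|\pi)-\log\phi(B(0,r))\le\mathrm{KL}(\rho\|\pi)+e^{-G/8}.$$

Lemma 3.1 and (F3) supply the integrability needed in Lemma 2.2. That lemma and Lemma 3.1(3) give the claim. ∎

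**Proof of Theorem 3.3.** Let $D_k$ be the divergence from $\pi$ after $k$ steps. Let $p_k$ be the probability that step $k$ is a descent move. Let $\rho_k$ be the law after step $k$, conditioned on that step being a Gibbs move. Terms of weight zero are omitted. Second moments and divergences remain finite by induction.

Split the law before step $k$ according to the move chosen. The weighted average of the two conditional divergences equals $D_{k-1}$ plus the mutual information between the state and the choice. This information is at most the binary entropy of $p_k$, which is at most $ap_k+\log(1+e^{-a})$ for every $a$.

Take $a=G/80$, apply Proposition 3.2 to each part, and recombine by convexity of relative entropy:

$$D_k\le D_{k-1}-\frac G{80}p_k-\frac{1-p_k}{4\lambda}\mathcal F(\rho_k\|\pi)+3e^{-G/80}.$$

Write $\bar p=N^{-1}\sum_kp_k$. Summing over $k$ gives

$$\frac G{80}\bar p+\frac1{4\lambda N}\sum_{k=1}^N(1-p_k)\mathcal F(\rho_k\|\pi)\le\frac{K_0}N+3e^{-G/80}\le\frac{c_0^2\varepsilon^2}{200\lambda}\le\frac G{200}.$$

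The middle inequality uses the definition of $N$ and $\lambda/\varepsilon^2\le e^\Lambda$. Hence $\bar p\le1/2$.

The law $\bar\mu$ is the mixture of the $\rho_k$ with weights $(1-p_k)/(N(1-\bar p))$. By (F1), $\mathcal F(\bar\mu\|\pi)\le c_0^2\varepsilon^2/25\le\varepsilon^2/16$. ∎

## C Proofs for Section 4: the implemented sampler

### C.1 Matrix functions from gradients

Let $H$ be the Hessian of $V$ at a point $x$, and let $q$ be a polynomial of degree $n$. Horner's rule computes $q(H)v$ with $n$ Hessian–vector products.

The difference quotient $(\nabla V(x+tw)-\nabla V(x))/t$ approximates $Hw$ with error at most $Mt\|w\|^2/2$. Since $t$ is arbitrary, $n+1$ gradients compute $q(H)v$ to any prescribed accuracy. Likewise, $d+1$ gradients compute $H$ itself to any prescribed accuracy, after which matrix functions need no further queries.

For $0<\eta<1/2$ there is a polynomial $q_\eta$ of degree $O(\sqrt{L/\lambda}\log(L/(\lambda\eta)))$ such that

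$$1-\eta\le\sqrt t\,q_\eta(t)\le1\qquad\text{for }t\in[\lambda/4,2L]. \tag{C.1}$$

To see this, consider the Bernstein ellipse with foci $\lambda/4$ and $2L$ that passes through $\lambda/8$. It has parameter $\varrho\ge1+c\sqrt{\lambda/L}$, and $|t^{-1/2}|\le\sqrt{8/\lambda}$ inside it. The Chebyshev truncation of degree $n$ then has error at most $2\sqrt{8/\lambda}\,\varrho^{-n}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). Rescaling it gives (C.1). Chewi et al. (2023a) use such polynomials to sample Gaussians.

We write $q=q_{1/20}$, so that $7/8\le tq(t)^2\le1$ on this interval.

### C.2 Proof of Lemma 4.2

Let $g=\nabla V(x)$, $H=\nabla^2V(x)$ and $A_x=H+\lambda I$. Draw $v$ uniformly from the unit sphere, and let $T_n$ be the Chebyshev polynomial. Compute

$$w=T_n\big(I-(H+\tfrac\lambda4I)/L\big)v,\qquad s=-q(A_x)^2g .$$

The candidates are $x\pm rw/\|w\|$ and $x+rs/\|s\|$, omitting any that are undefined. Return a candidate if its value is at most $V(x)-G/20$. Every returned point is then valid. Suppose $x$ is not regular.

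*Case 1: the least eigenvalue of $H$ is below $-\lambda/2$.* The polynomial defining $w$ has absolute value at most 1 on $[-\lambda/4,L]$. At the least eigenvalue it is at least $\kappa:=\frac12(1+\sqrt{\lambda/(2L)})^n$.

The component $v_1$ of $v$ along a corresponding eigenvector satisfies $|v_1|\ge\delta/\sqrt d$ with probability at least $1-\delta$. Choose $n=O(\sqrt{L/\lambda}\,\Lambda)$ so that $\kappa^2\delta^2/d\ge8L/\lambda$. On this event $\|w\|\ge1$ and

$$\langle w,(H+\tfrac\lambda4I)w\rangle\le2L-\tfrac\lambda4\kappa^2v_1^2\le0 .$$

Choose the sign that makes the linear Taylor term nonpositive. That candidate lowers $V$ by at least $G/8-Mr^3/6\ge G/10$.

*Case 2: $H\succeq-\frac\lambda2I$ and $\|A_x^{-1}g\|>2r$.* The bounds on $q$ give $\|s\|>r$ and $\langle g,s\rangle\le-\langle s,A_xs\rangle$. With $t=r/\|s\|<1$,

$$V(x+ts)-V(x)\le-\big(t-\tfrac{t^2}2\big)\langle s,A_xs\rangle+\tfrac{Mr^3}6\le-\tfrac G4+\tfrac{c_0G}6\le-\tfrac G{10}.$$

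Finally, consider finite differences. The vector that matters has $\|w\|\ge1$ or $\|s\|>r$, so its normalization is stable. The function $V$ is $(\|g\|+Lr)$-Lipschitz on $B(x,r)$. We can therefore prescribe an accuracy that loses at most $G/20$ of the decrease. Section C.1 gives the query counts. ∎

### C.3 Proof of Lemma 4.3

**Step 1: locate the mode.** On $B(x,9r)$, the Hessian of $U_y$ lies between $\frac\lambda4I$ and $2LI$. Use an accelerated gradient method whose query points stay in this ball (Nesterov, 2018, Section 6.1.3). Its objective error after $j$ steps is $O(L\|z_0-z_*\|^2/j^2)$, so $O(\sqrt{L/\lambda})$ steps halve the distance to $z_*$. After $O(\Lambda)$ restarts we have $\hat z$ with

$$\|\hat z-z_*\|\le\frac\delta{Lr}\le r,\qquad\|\nabla U_y(\hat z)\|\le\frac{2\delta}r .$$

If we know a symmetric $\hat A$ within $c_0\lambda$ of $A_x$, then $O(\Lambda)$ gradients suffice instead. Indeed, the map $z\mapsto z-\hat A^{-1}\nabla U_y(z)$ has Jacobian norm at most $40c_0\le1/2$ on the ball. Composed with projection onto the ball, it is a contraction with fixed point $z_*$.

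**Step 2: a nearly quadratic surrogate.** Put $A=\nabla^2V(\hat z)+\lambda I$, so that $\frac\lambda4I\preceq A\preceq2LI$. Let $E(w)$ be the remainder in the second-order Taylor expansion of $V(\hat z+w)$. Then

$$|E(w)|\le\tfrac M6\|w\|^3,\qquad\|\nabla E(w)\|\le\tfrac M2\|w\|^2,\qquad\|\nabla^2E(w)\|_{\rm op}\le M\|w\| .$$

Fix a smooth radial cutoff $\chi$ equal to 1 on $B(0,3)$ and supported in $B(0,4)$. Define

$$\tilde U(\hat z+w)=\tfrac12\langle w,Aw\rangle+\chi(w/r)E(w),\qquad\tilde\pi\propto e^{-\tilde U}.$$

The second term has Hessian norm at most $CMr$, which is at most $\lambda/16$ for small $c_0$. Hence $\tilde U$ has minimizer $\hat z$ and

$$\tfrac34A\preceq\nabla^2\tilde U\preceq\tfrac54A. \tag{C.2}$$

On $B(\hat z,3r)\subset B(x,9r)$, the difference $U_y-\tilde U$ is a constant plus a linear function bounded by $6\delta$. By (F3), both $\pi_y$ and $\tilde\pi$ put mass at most $2^{d/2}e^{-G/4}\le\delta$ outside this ball. Thus $\mathrm{TV}(\pi_y,\tilde\pi)\le C\delta$.

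**Step 3: implementation (b).** The function $u\mapsto\tilde U(\hat z+q(A)u)$ is minimized at 0. By (C.2), its Hessian lies between $\frac{21}{32}I$ and $\frac54I$. After a scalar change of variables, Assumption 4.1 applies.

One query to this function needs two applications of $q(A)$, one Hessian–vector product and one first-order query to $V$. This gives the costs in (b). We stop the inner sampler after $S/\delta$ queries and return $x$ in that event. By Markov's inequality, this adds at most $\delta$ to the error.

**Step 4: implementation (a) with exact matrix functions.** We use rejection sampling controlled by Gaussian concentration, an approach also used by Fan et al. (2023). Let $R^2=6(d+\log(1/\delta))$, and let $\gamma$ be the standard Gaussian conditioned on $B(0,R)$.

The ellipsoid $\hat z+A^{-1/2}B(0,R)$ lies in $B(\hat z,r)$. By (C.2) and (F3), its $\tilde\pi$-mass is at least $1-\delta$. Its $\pi_y$-mass is therefore at least $1-C\delta$. In the coordinate $u$, the law $\pi_y$ conditioned on this ellipsoid is $\gamma_f\propto e^{-f}\gamma$, where

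$$f(u)=U_y(\hat z+A^{-1/2}u)-\tfrac12\|u\|^2 .$$

On $B(0,R)$,

$$\|\nabla f\|\le\frac{4\delta}{\sqrt G}+\frac{4MR^2}{\lambda^{3/2}}\le\frac1{\sqrt{8\log(1/\delta)}}.$$

The last inequality uses $\lambda\ge C_0(Md)^{2/3}\Lambda$.

Let $D=\{|f-\mathbb E_\gamma f|\le1\}$. By (F2), $\gamma(D^c)\le\delta^2$. Cauchy–Schwarz and (F2), with Jensen's inequality for the normalizing constant, give $\gamma_f(D^c)\le2\delta$.

Draw $u_0,\dots,u_n$ independently from $\gamma$, where $n=\lceil e^4\log(1/\delta)\rceil$. For $j=1,\dots,n$, accept $u_j$ with probability

$$\min\{1,e^{f(u_0)-f(u_j)-2}\}.$$

Return $\hat z+A^{-1/2}u_j$ for the first accepted $j$, or $\hat z$ if none is accepted.

Conditioning all the draws on $D$ changes their joint law by at most $(n+1)\delta^2$. Under this conditioning the exponential lies in $[e^{-4},1]$. An accepted draw then has exactly the law $\gamma_f(\cdot\mid D)$, and no draw is accepted with probability at most $\delta$. The total error is at most $C\delta$.

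**Step 5: approximate matrix functions.** Put $\tau=\delta/\sqrt{Ld}$ and $\eta=\delta^2\min\{\tau,1/(Lr)\}$. Compute each $A^{-1/2}u_j$ to accuracy $\eta$ using Section C.1. Since $\eta/r\ge\delta^3e^{-\Lambda}$, degree $O(\sqrt{L/\lambda}\,\Lambda)$ suffices.

We have $\|\nabla U_y\|\le6Lr$ on $B(\hat z,2r)$, so each value of $f$ changes by at most $6\delta^2$. We can thus couple the computed output to the exact one so that they are within distance $\eta$, except with probability $12n\delta^2$.

Add $\tau\xi$ to the computed output. Its law is then within $12n\delta^2+\eta/\tau+C\delta$ of $\tilde\pi*\mathcal N(0,\tau^2I)$. Moreover,

$$\mathrm{TV}\big(\tilde\pi*\mathcal N(0,\tau^2I),\tilde\pi\big)\le\tfrac\tau2\big(\mathbb E_{\tilde\pi}\|\nabla\tilde U\|^2\big)^{1/2}=\tfrac\tau2\big(\mathbb E_{\tilde\pi}\Delta\tilde U\big)^{1/2}\le\delta .$$

The total error is again at most $C\delta$. There are $O(\Lambda)$ proposals, which gives the costs in (a). ∎

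### C.4 Proof of Theorem 4.4

*Comparison chain.* Define an ideal chain that uses the implemented descent test. If the test returns nothing at a regular point, this chain makes an exact Gibbs move. If it returns nothing at a non-regular point, the chain repeats the test until it finds a descent point.

By Lemmas 4.2 and 4.3, we can couple the ideal and implemented chains to agree throughout a trial, except with probability $CN\delta$. By Lemma 3.1, the output of an exact Gibbs move fails the final gradient check with probability at most $\delta$.

Since $N\le Ce^{2\Lambda}$, Theorem 3.3 shows that an implemented trial succeeds with probability at least $1/3$. Its conditional output law $\hat\mu$, before the final smoothing, satisfies $\mathrm{TV}(\hat\mu,\bar\mu)\le CN\delta$.

*Stationarity.* Apply Lemma 2.3 with $\Gamma=13Lr$ and $F\le\varepsilon^2/16$. Both $Lr$ and $\sqrt{Ld}$ are at most $\varepsilon e^\Lambda$. Hence $L\sigma\sqrt d\le\varepsilon/4$ and $b\le C\varepsilon e^{4\Lambda}$. For large $C_1$,

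$$\mathcal F(\mu\|\pi)\le\frac{\varepsilon^2}4+C\varepsilon^2e^{8\Lambda}(N\delta)^{1/3}\le\varepsilon^2 .$$

*Curvature.* Except with probability $CN\delta$, the unsmoothed output is within $9r$ of a regular point. Also $\mathbb P(\sigma\|\xi\|>r)\le\sigma^2d/r^2\le e^{-6\Lambda}$. These two probabilities sum to at most $e^{-5\Lambda}$. Outside both events,

$$\nabla^2V(X)\succeq-(\lambda/2+10Mr)I\succeq-\lambda I .$$

*Cost.* The trials are independent and their expected number is at most three. Lemmas 4.2 and 4.3 and Wald's identity give the stated bounds. At a non-regular point, implementation (a) keeps its fixed query budget. Implementation (b) makes at most $S/\delta$ inner queries there, and it is called there with probability at most $\delta$ per step. Neither case changes the order of the expected cost. ∎

## D Proofs for Section 5: the lower bounds

### D.1 Proof of Theorem 5.1(a)

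Replacing $V(x)$ by $V(x/t)$ multiplies $M$ by $t^{-3}$ and multiplies $L$ and $\mathcal F$ by $t^{-2}$. It preserves relative entropy. We may therefore take $M$ to be a sufficiently large universal constant.

**One block.** Let $m=\lfloor c_2J/\log^{2/3}J\rfloor$, with $c_2$ small and $J$ large. Put $s=\log^{1/3}m$ and $R=sm^{1/3}$.

Fix a smooth convex function $w$ with $w=0$ on $(-\infty,0]$ and $w'=1$ on $[1,\infty)$. Fix a smooth $b:\mathbb R^3\to[0,1]$ that equals 1 on $B(0,1/2)$ and is supported in the open unit ball. Let $\Theta$ be the set of centers of at least $cm$ disjoint balls of radius $s$ inside $B_R=B(0,R)$. Define

$$v_\circ(x)=w(\|x\|-R),\qquad v_\theta(x)=v_\circ(x)-s^3\,b\Big(\frac{x-\theta}s\Big),\quad\theta\in\Theta .$$

These potentials have Hessians bounded by $Cs$ and third derivatives bounded by $C$. Call their Gibbs laws $\nu_\circ,\nu_\theta$ and their normalizing constants $Z_\circ,Z_\theta$.

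We have $|B_R|\le Z_\circ\le C|B_R|$. Since $e^{s^3}|B(\theta,s)|=|B_R|$, we also have $Z_\circ\le Z_\theta\le2Z_\circ$. Consequently

$$\mathrm{KL}(\nu_\circ\|\nu_\theta)\le\log2,\qquad\nu_\theta(B(\theta,s))\ge\frac{|B_R|}{16Z_\circ}\ge c_1 .$$

**Its Poincaré constant.** For a test function $g$, let $\bar g$ be its Lebesgue average on $B_R$, and set $\mathcal E=\int\|\nabla g\|^2e^{-v_\circ}$.

A log-concave law has Poincaré constant at most a universal multiple of its second moment (Bobkov, 1999). For $\nu_\circ$ this is at most $CR^2$. Since $\nu_\circ(B_R)\ge c$, it follows that $\int(g-\bar g)^2e^{-v_\circ}\le CR^2\mathcal E$.

Hölder's inequality and the scale-invariant Sobolev–Poincaré inequality in three dimensions give

$$\int_{B(\theta,s)}(g-\bar g)^2\le Cs^2\|g-\bar g\|_{L^6(B_R)}^2\le Cs^2\mathcal E .$$

Combining these bounds,

$$\int(g-\bar g)^2e^{-v_\theta}\le C(R^2+ms^2)\mathcal E\le Cms^2\int\|\nabla g\|^2e^{-v_\theta}.$$

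For any law $\rho$, taking $g=\sqrt{d\rho/d\nu_\theta}$ now yields

$$\mathrm{TV}(\rho,\nu_\theta)^2\le1-(\mathbb E_{\nu_\theta}g)^2=\mathrm{Var}_{\nu_\theta}(g)\le Cms^2\,\mathcal F(\rho\|\nu_\theta). \tag{D.1}$$

**Many blocks.** Let $n=\min\{\lfloor K_0\rfloor,\lfloor d/3\rfloor\}$, and choose $\theta_1,\dots,\theta_n$ independently and uniformly from $\Theta$. Take $\pi=\bigotimes_i\nu_{\theta_i}$ and $\mu_0=\nu_\circ^{\otimes n}$, padding both with standard Gaussian coordinates. The oracle uses the unnormalized sum of the block potentials. Assumption 2.1 holds, and $\mu_0$ does not depend on the centers.

Let $\mu_i$ be the law of block $i$ of the output. Fix the other centers and the algorithm's randomness, and run it for at most $t$ queries with bump $i$ removed. The queries and the possible output meet at most $t+1$ of the candidate balls in block $i$. For every other value of $\theta_i$, the true run is identical up to that time. Markov's inequality therefore gives

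$$\mathbb E_\theta\,\mu_i(B(\theta_i,s))\le\frac Qt+\frac{t+1}{|\Theta|}.$$

Suppose $Q\le c_3m$ with $c_3$ small. Taking $t=\lceil4c_3m/c_1\rceil$ makes the right side at most $c_1/2$. Then $\mathbb E_\theta\mathrm{TV}(\mu_i,\nu_{\theta_i})\ge c_1/2$.

For a product target, each marginal relative score is a conditional expectation of the corresponding block of the joint relative score. Hence $\mathcal F(\mu\|\pi)\ge\sum_i\mathcal F(\mu_i\|\nu_{\theta_i})$. By (D.1),

$$\mathbb E_\theta\,\mathcal F(\mu\|\pi)\ge\frac{cn}{ms^2}\ge\frac{cn}{c_2J}>\varepsilon^2$$

for small $c_2$, because $J\asymp n/\varepsilon^2$. This contradiction shows that $Q>c_3m$. ∎

### D.2 Proof of Theorem 5.1(b)

We use the following construction of Carmon et al. (2020, Sections 4–5). There is a universal $C_*$ such that, for every integer $k\ge1$ and every $d\ge C_*k^2\log(2k)$, some random smooth $f:\mathbb R^d\to\mathbb R$ has these properties.

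- Its gradient and Hessian are $C_*$-Lipschitz.
- It satisfies $f(0)\le0$ and $f(x)\ge\|x\|^2/10-12k$.
- For any randomized algorithm that observes all derivatives, the first $k$ query points all satisfy $\|\nabla f\|>1/2$, with probability at least $1/2$.

Set $V(x)=\beta f(x/s)$, where $C_*\beta/s^3=M$ and $\beta/s=8\varepsilon$. Then $\beta\asymp\varepsilon^{3/2}M^{-1/2}$, so the hypothesis makes $d/\beta$ as small as we need. The gradient of $V$ has Lipschitz constant $L'=C_*\beta/s^2\asymp\sqrt{M\varepsilon}$, which is at most $L$.

For $\mu_0=\mathcal N(0,s^2I/\beta)$, the bounds on $f$ give

$$\mathrm{KL}(\mu_0\|\pi)=\mathbb E_{\mu_0}V-h(\mu_0)+\log\int e^{-V}\le12\beta k+Cd\le13\beta k .$$

Take $k=\lfloor K_0/(13\beta)\rfloor\asymp T$. Assumption 2.1 and the dimension requirement then hold.

Suppose $Q\le(k-1)/4$. With probability at least $3/4$, the algorithm makes at most $k-1$ queries. Count its output $X$ as one more query. Then $\|\nabla V(X)\|>4\varepsilon$ with probability at least $1/4$. By (F1),

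$$\mathbb E_f\,\mathcal F(\mu\|\pi)\ge4\varepsilon^2-2L'd=4\varepsilon^2-128\,C_*\varepsilon^2d/\beta>\varepsilon^2 .$$

This contradiction shows that $Q>(k-1)/4\ge cT$. ∎
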